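# THE PRICE OF DELAYED JACOBIANS IN A FILTER METHOD FOR NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonzaga, Karas and Vanti showed that the tangential step of their filter method may use the Jacobians computed before the feasibility phase of the same iteration. We show that using Jacobians from earlier iterations can destroy polynomial complexity. Let the delays be prescribed, bounded, and positive at bounded intervals, as when each Jacobian is used twice. For every deterministic first-order implementation of the trust region step with uniformly positive definite models, we construct a problem with two variables, one regular equality constraint and Lipschitz gradients. On this problem the method, with an exact feasibility step, needs $\exp(\Omega(\log^2(1/\epsilon)))$ iterations to pass its $\epsilon$-stationarity test, for all small $\epsilon$. A matching upper bound holds for bounded delays under standard hypotheses. For the slanting filter, no bound in terms of $\epsilon$ and the problem constants exists. Without delays, or with a suitable merit function in place of the filter, $O(\epsilon^{-2})$ iterations suffice up to logarithmic factors.

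## 1. Introduction

This paper concerns the cost of finding approximate stationary points of

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,$$

with continuously differentiable data on $\mathbb R^n$ and constraint Jacobians $A_{\mathcal E}$, $A_{\mathcal I}$. We put $f^+=(f_{\mathcal E},\max\{0,f_{\mathcal I}\})$ and measure infeasibility by $h(x)=\|f^+(x)\|$. All norms are Euclidean.

An inexact restoration method [10] moves from $x^k$ to a less infeasible point $z^k$, and then lowers $f_0$ on a linearization of the constraints. Gonzaga, Karas and Vanti [8] proved global convergence when the two phases are linked only by a filter of the kind introduced by Fletcher and Leyffer [7]. Their proof rests on one estimate: near a feasible non-stationary point, the second phase gains $\Omega(\sqrt{H_k})$, where the *filter slack* $H_k$ is the infeasibility that the filter still allows. This approach was extended to other steps in [12], and to the slanting filter of [3] in [9].

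**Delayed Jacobians.** The last improvement in [8, Sec. 4.3] replaces the Jacobians at $z^k$ by those at $x^k$. It is natural to go further and use the Jacobians at $x^{k-1}$, or to recompute them only every few iterations. Such reuse of derivatives is classical for equations [13], and has good complexity guarantees for Hessians [6].

One might expect a short delay to be harmless. The square root estimate tolerates a Jacobian error of order $\sqrt{h(x^k)}$ (Lemma 4.1 below). A tangential step $d$ changes the Jacobians by $O(\|d\|)$, and typically creates infeasibility of order $\|d\|^2$. This reasoning fails when a long step lands very near the feasible set. The filter can record such an event permanently, and successive events reinforce one another.

Our results, under the hypotheses stated below, are the following.

- Suppose that the delays are prescribed, bounded, and positive at bounded intervals. Every deterministic first-order optimality phase with uniformly positive definite models, combined with an exact feasibility step, needs $\exp(\Omega(\log^2(1/\epsilon)))$ iterations on some problem in $\mathbb R^2$. The problem and the starting point do not depend on $\epsilon$ (Theorem 3.2).
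- In the same setting, the undelayed stationarity measure can decrease arbitrarily slowly. With the slanting filter, so can the delayed measure (Theorem 3.3).
- For the filter of [8] and any bounded delays, $\exp(O(\log^2(1/\epsilon)))$ iterations suffice to make the delayed measure small (Theorem 4.4).
- The bound becomes $O(\epsilon^{-2}\log^2(1/\epsilon))$ if the method never backtracks with an old Jacobian. It becomes $O(\epsilon^{-2})$, for any bounded delays, with a merit function of sufficiently large weight (Sec. 5).

**Earlier work.** Polynomial bounds are known for inexact restoration with a merit function [1], for SQP with a merit function [4], and for a trust funnel method [5]. Walther and Biegler [16] prove convergence of a filter method with inexact Jacobians under accuracy conditions. It is known that outdated filter entries can obstruct progress; this motivates the filter resets in [15] and the local filter in [14]. We know of no earlier worst-case analysis of a filter method with delayed derivatives.

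Our example uses Hermite interpolation as in Cartis, Gould and Toint [2], and is built while the algorithm runs, in the manner of Nemirovski and Yudin [11]. Lemmas 2.3, 2.4 and 4.1 adapt Lemmas 2.5, 4.2 and 3.5 of [8]. The main new arguments are Lemmas 3.1 and 4.3.

**Structure of the paper.** Sec. 2 states the algorithm and two properties of its filter. Sec. 3 proves the lower bounds, and Sec. 4 the upper bound. Sec. 5 discusses global convergence and two ways of recovering polynomial complexity.

**Hypotheses.** Iteration $k$ uses a symmetric model matrix $B_k$ and the Jacobians at $w^k=x^{k-\delta_k}$. We assume that the feasibility phase never fails, and that:

(A1) All $x^k$ and $z^k$ lie in a compact convex set $X$.

(A2) The gradients of all the functions are Lipschitz on the points within distance one of $X$.

(A3) $\|z^k-x^k\|\le M_0\,h(x^k)$ and $\|B_k\|\le\beta$.

(A4) The delays are integers with $0\le\delta_k\le\min\{k,p\}$, for a fixed $p\ge1$.

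The first three correspond to (H1), (H2), (H5) and (H8) of [8].

**The linearized sets.** Following [8, Sec. 4.3], define

$$L(z,w)=\{x\mid A_{\mathcal E}(w)(x-z)=0,\ \ f_{\mathcal I}(z)+A_{\mathcal I}(w)(x-z)\le f^+_{\mathcal I}(z)\},$$

$$d_c(z,w)=P_{L(z,w)}(z-\nabla f_0(z))-z,$$

where $P$ denotes orthogonal projection.

**Notation.** We write $\phi_k=f_0(x^k)$, $h_k=h(x^k)$, $d^k=x^{k+1}-z^k$, $e_k=\|z^k-w^k\|$, and

$$\chi_k=\|d_c(z^k,w^k)\|,\qquad \chi_k^*=\|d_c(z^k,x^k)\|.$$

These are the delayed and the undelayed stationarity measures. The *pair* of a point $x$ is $(f_0(x),h(x))$.

Positive constants $c$, $C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on the parameters of the algorithm, on $M_0$, $\beta$, $p$, on the diameter of $X$, and on bounds for the functions, their gradients and the Lipschitz constants near $X$. Throughout, $0<\epsilon\le1/2$.

## 2. The algorithm

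For a step $d$ from $z^k$, let

$$pred=-\nabla f_0(z^k)^Td-\tfrac12d^TB_kd,\qquad ared=f_0(z^k)-f_0(z^k+d).$$

Each iterate determines a region

$$R_k=\{x\mid f_0(x)\ge\phi_k-\alpha h_k,\ \ h(x)\ge(1-\alpha)h_k\}.\tag{2.1}$$

We represent the filter by a set $J_k$ of earlier indices. A point is *forbidden* in iteration $k$ if it lies in $R_j$ for some $j\in J_k\cup\{k\}$.

**ALGORITHM 2.1.** *Filter algorithm with delays.*

Data: $x^0$; $\alpha,\eta,\xi\in(0,1)$; $\Delta_{\min}>0$; $\omega\ge0$; $J_0=\emptyset$. For $k=0,1,\dots$:

1. *Feasibility phase.* If $h_k=0$, take $z^k=x^k$. Otherwise find a point $z^k$, not forbidden, with $h(z^k)<(1-\alpha)h_k$.
2. *Optimality phase.* If $\chi_k=0$, stop when $h_k=0$, and take $x^{k+1}=z^k$ when $h_k>0$. If $\chi_k>0$, start with a radius $\Delta\ge\Delta_{\min}$ and compute a trial step $d$ such that
$$z^k+d\in L(z^k,w^k),\qquad\|d\|\le\Delta,\qquad pred\ge\xi\chi_k\min\{\chi_k,\Delta\}.\tag{2.2}$$
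Accept $x^{k+1}=z^k+d$ if this point is not forbidden and passes the *ratio test* $ared>\eta\,pred$. Otherwise halve $\Delta$ and try again.
3. *Filter update.* If $\phi_{k+1}<\phi_k-\min\{h_k^2,\omega\}$, keep $J_{k+1}=J_k$ (an $f_0$*-iteration*). Otherwise set $J_{k+1}=J_k\cup\{k\}$ (an $h$*-iteration*).

For $\delta_k\equiv0$ this is the method of [8] with its simplified tangential step. The choices $\omega=0$ and $\omega>0$ give its two filter updates, and its Cauchy decrease condition implies (2.2) for a suitable $\xi$.

The inner loop is finite. Small radii pass the ratio test. If $h_k>0$, then $z^k$ lies outside the closed forbidden set. If $h_k=0$, any decrease of $f_0$ leaves $R_k$ and gives an $f_0$-iteration. Hence every $j\in J_k$ has $h_j>0$, and $R_j$ contains no feasible point.

**Stopping rules.** Define

$$N(\epsilon)=\inf\{k\mid h_k\le\epsilon,\ \chi_k\le\epsilon\},\qquad N^*(\epsilon)=\inf\{k\mid h_k\le\epsilon,\ \chi^*_k\le\epsilon\}.$$

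The first test uses only what the algorithm computes. One can also *verify* it: whenever it is passed with $\delta_k>0$, reset $\delta_k=0$ and test again. Theorems 3.2 and 4.4 both apply to the verified method. Indeed, verification does not alter the run before iteration $N(\epsilon)$, and it preserves (A4).

By (A1)–(A3) there is $M>0$ such that

$$|f_0(z^k)-\phi_k|\le Mh_k,\qquad\phi_{k+1}\le\phi_k+Mh_k.\tag{2.3}$$

Taylor's formula, applied to each function, gives for trial steps with $\|d\|\le1$

$$|ared-pred|\le C\|d\|^2,\qquad h(z^k+d)\le h(z^k)+C\big(e_k\|d\|+\|d\|^2\big).\tag{2.4}$$

**FACT 2.2.** *For every $k$, either $\phi_{k+1}<\phi_k-\alpha h_k$ or $h_{k+1}<(1-\alpha)h_k$. If $j$ is an $h$-iteration, then $x^l\notin R_j$ for all $l>j$.*

**LEMMA 2.3.** *Let $t>0$ and let $I$ be an interval of length $\ell$. The number of $h$-iterations with $\phi_k\in I$ and $h_k\in[t,2t]$ is $O(1+\ell/t)$.*

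*Proof.* Cover $I\times[t,2t]$ by $O(1+\ell/t)$ squares of side $\alpha t$. If the pairs of two $h$-iterations $j<l$ lay in one square, we would have $x^l\in R_j$. □

**LEMMA 2.4.** *If $a<b$ and $\phi_a<\phi_b$, there is an $h$-iteration $i\in[a,b)$ such that $\phi_i\le\phi_a$ and $\phi_b-\phi_i\le Mh_i/\alpha$.*

*Proof.* Let $i_1<b$ be the last minimizer of $\phi_l$ on $[a,b]$. While $i_s<b$, let $i_{s+1}$ be the last minimizer on $(i_s,b]$. Since $\phi_l>\phi_{i_s}$ on $(i_s,b]$, the index $i_s$ is an $h$-iteration and $h_{i_{s+1}}<(1-\alpha)h_{i_s}$. Also

$$\phi_{i_{s+1}}\le\phi_{i_s+1}\le\phi_{i_s}+Mh_{i_s}.$$

Summing a geometric series gives the claim with $i=i_1$. □

## 3. A slow example

In this section we fix the parameters of Algorithm 2.1 and an implementation with two properties.

(B1) The delays are given in advance and satisfy (A4). Among any $p$ consecutive positive indices, at least one has $\delta_k\ge1$.

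(B2) The eigenvalues of $B_k$ lie in $[1/\beta,\beta]$. The matrices, initial radii and trial steps are chosen by a deterministic rule, independent of $\epsilon$, from the values and first derivatives at the points generated so far.

For a suitable $p$, (B1) covers every eventually periodic schedule whose period contains a positive delay. Examples are $\delta_k=k\bmod2$ and $\delta_k=\min\{k,1\}$. Condition (B2) covers the projected gradient step and safeguarded quasi-Newton models.

We treat the *slanting* filter at the same time. It replaces the first inequality in (2.1) by $f_0(x)+\alpha h(x)\ge\phi_k$. We call the filter (2.1) *flat*. For both filters,

$$\begin{aligned}x\in R_i&\quad\text{if } f_0(x)\ge\phi_i\ \text{ and }\ h(x)\ge h_i,\\ x\notin R_i&\quad\text{if } h(x)<(1-\alpha)h_i\ \text{ or }\ f_0(x)+\alpha h(x)<\phi_i-\alpha h_i.\end{aligned}\tag{3.1}$$

**The problem.** We write $x=(u,y)$ and consider

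$$\text{minimize } f_0(x)=F(u)+f_1(x)\quad\text{subject to}\quad f_1(x)=y-G(u)=0.\tag{3.2}$$

The constraint gradient never vanishes. The feasibility phase maps $(u,y)$ to $(u,G(u))$. This is one Newton step in $y$, and it satisfies (A3) with $M_0=1$.

Let $u_k$ be the common first coordinate of $x^k$ and $z^k$, and put

$$a_k=G'(u_{k-\delta_k}),\qquad\sigma_k=-F'(u_k)+G'(u_k)-a_k.$$

Trial points have the form $x(s)=z^k+s(1,a_k)$. The rate of descent of $f_0$ at $s=0$ is $\sigma_k$, and

$$f_1(x(s))=G(u_k)+a_ks-G(u_k+s).\tag{3.3}$$

Our run will have $0<a_k\le1$ and $0<\sigma_k\le\Delta_{\min}$. Thus $\chi_k=\sigma_k/\sqrt{1+a_k^2}\ge\sigma_k/2$, and (2.2) and (B2) give

$$\tfrac\xi4\,\sigma_k\min\{\sigma_k,\Delta\}\le pred\le\sigma_ks-\tfrac{s^2}{2\beta}.$$

Fix an integer $\kappa\ge\max\{2\beta,4/\xi\}$. Every trial step then satisfies

$$\kappa^{-1}\min\{\sigma_k,\Delta\}\le s\le\min\{\kappa\sigma_k,\Delta\},\qquad0<pred\le\sigma_ks\le\kappa\sigma_k^2.\tag{3.4}$$

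In particular, the first trial step of an iteration has $s\ge\sigma_k/\kappa$. Note also that

$$0\le f_1(x^k)\le1\quad\Longrightarrow\quad k\text{ is an }f_0\text{-iteration},\tag{3.5}$$

because in this case $\phi_{k+1}<f_0(z^k)=\phi_k-h_k$.

**The scales.** Set

$$K=4+16\kappa(2p+\kappa^2+1),\qquad K'=\frac{K+2}{1-\alpha},$$

and choose

$$0<\theta<\min\Big\{\frac{1-\alpha}{K+K'},\ \alpha,\ \frac{\Delta_{\min}}4\Big\}.$$

Given a nondecreasing sequence of positive integers $(q_j)_{j\ge1}$, define

$$r_j=\theta^{j+1}\ \ (j\ge0),\qquad t_0=\theta^3,\qquad t_j=\theta^{2q_j}t_{j-1}.$$

Each $t_j$ is an odd power of $\theta$, each $r_j^2$ is an even power, and $t_j\le\theta r_j^2$. Let $\rho_j=\theta^{2q_j}$ for the flat filter, and $\rho_j=\theta^2$ for the slanting filter.

**LEMMA 3.1.** *For either filter there are $F$ and $G$ such that the run from $x^0=0$ satisfies (A1)–(A4), with constants independent of $(q_j)$, and converges to a KKT point. After fewer than $p$ preliminary iterations, the run splits into stages $j=1,2,\dots$ such that:*

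*(i) stage $j$ has at least $r_j/(6\sqrt{t_j})$ iterations;*

*(ii) up to the end of stage $j$, $\chi_k\ge\rho_jr_j/2$ and $\chi_k^*\ge r_j/2$.*

*Proof.* We define $F$ and $G$ from left to right. Each stage leaves two gaps, which contain no trial point and are filled by cubic Hermite interpolation. By (B2), later definitions do not change the part of the run already constructed.

Stage $j$ starts at an index $k$ with the following properties.

- The functions are fixed on $(-\infty,u_k]$, and all earlier trial points have $u\le u_k$.
- $x^k$ is feasible and $\delta_{k+1}\ge1$.
- $G'(u_i)=2r_j$ for $\max\{0,k-p\}\le i\le k$.
- $F'(u_k)=-4r_{j-1}$ and $16\kappa r_{j-1}^2\le F(u_k)\le Kr_{j-1}^2$.
- The pairs in the filter are $(-t_i,t_i)$ and $(-K'r_i^2,(K+K')r_i^2)$, for $1\le i<j$.

To begin, run the algorithm with $F(u)=Kr_0^2-4r_0u$ and $G(u)=2r_1u$. Each first trial point is feasible and accepted, and $s\le4\kappa r_0$. Take the first $k$ with $\delta_{k+1}\ge1$, and keep these definitions only for $u\le u_k$. Since $k<p$, the properties hold for $j=1$.

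Assume now that they hold for $j$, and write $r=r_j$.

*(a) A long step lands near the feasible set.* We have $a_k=2r$ and $\sigma_k=4r_{j-1}$. Let $s$ be the first trial length and $v=u_k+s$. Define

$$F(v)=0,\qquad G(v)=G(u_k)+2rs+t_j,$$

$$F'=-(1+\rho_j)r,\quad G'=r\qquad\text{on } V=[v,\,v+r/(2\kappa)].$$

The trial pair is $(-t_j,t_j)$. It passes the ratio test because $ared\ge F(u_k)\ge\kappa\sigma_k^2$.

By (3.1) it is not forbidden. Its infeasibility is at most $\theta$ times that of any member of the filter, and it has $f_0+\alpha h<0<\phi_k$. So it becomes $x^{k+1}$. The filter is unchanged, by (3.5).

*(b) The old Jacobian puts this pair in the filter.* Since $\delta_{k+1}\ge1$, we have $a_{k+1}=2r$ and $\sigma_{k+1}=\rho_jr$. Trial lengths are at most $\kappa\theta^2r\le r/(2\kappa p)$. By (3.3), each trial pair has the form $(-\rho_jh,h)$, with $h=rs\le r^2<t_0$.

We claim that every such pair with $h\ge t_j$ is forbidden. For the flat filter, choose $i\in\{1,\dots,j\}$ with $t_i\le h\le t_{i-1}$. Then

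$$-\rho_jh\ge-\rho_it_{i-1}=-t_i.$$

So the trial is forbidden by $(-t_i,t_i)$, which is in the filter if $i<j$ and is the current pair if $i=j$. For the slanting filter, $-\rho_jh+\alpha h\ge0$, and the current pair forbids the trial.

The inner loop ends, because $h_{k+1}>0$. The accepted point has $h<t_j$, and therefore $f_0>-t_j$. Hence $k+1$ is an $h$-iteration, and $(-t_j,t_j)$ enters the filter.

Let $l$ be the first index with $l-\delta_l\ge k+1$. Then $k+2\le l\le k+p+1$. Iterations $k+1,\dots,l-1$ all use the slope $2r$ and have trial lengths at most $r/(2\kappa p)$. Their trial points therefore have $u\in V$ and $0<f_1\le r^2$. By (3.5), iterations $k+2,\dots,l$ add nothing to the filter. Moreover,

$$\phi_l-\alpha h_l\ge F(u_l)\ge-r^2.$$

*(c) The run is sent to a higher objective value.* Now $a_l=r$ and $r\le\sigma_l\le2r$. Let $s\ge r/\kappa$ be the first trial length and $v'=u_l+s$. This point lies at least $r/(2\kappa)$ to the right of $V$. Define

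$$F(v')=Kr^2,\qquad G(v')=G(u_l)+rs+(K+K')r^2.$$

The trial pair is $(-K'r^2,(K+K')r^2)$. It passes the ratio test, since $ared\ge(K'-1)r^2\ge4\kappa r^2$.

By the choice of $K'$, it has $f_0+\alpha h<-2r^2$. Hence it is forbidden neither by $x^l$ nor by a pair $(-t_i,t_i)$ with $t_i\le\theta r^2$. By the parity of the exponents, every other member of the filter has infeasibility at least $r^2/\theta$. These members do not forbid it either, because $K+K'<(1-\alpha)/\theta$. So it becomes $x^{l+1}$.

*(d) The pair from (b) forces short steps.* For $u\ge v'$, set provisionally

$$F'(u)=-4r,\qquad G'(u)=\max\{r-(u-v'),\,2r_{j+1}\}.$$

The slopes $G'(u_i)$ are nonincreasing along the run. Thus for $i>l$ we have $G'(u_i)\le a_i\le2r$ and $2r\le\sigma_i\le4r$. Every trial point satisfies

$$s\le4\kappa r,\qquad0\le f_1\le2rs,\qquad f_0+\alpha h<F(u_i),\qquad ared\ge\sigma_is-\tfrac12s^2.\tag{3.6}$$

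If $u_i\le v'+r$, it also satisfies $f_0\ge F(u_i+s)>0$. In particular $l+1$ is an $h$-iteration, and the pair from (c) enters the filter. By (3.5), the remaining iterations of the stage add no pair.

Suppose that $u_i\le v'+r/4$. Since $G''=-1$ on $(v',v'+r/2)$, formula (3.3) gives $h\ge\frac12\min\{s,r/4\}^2$ at each trial point. Since $f_0>0$ there, acceptance requires $h<t_j\le r^2/32$. Hence accepted steps have $s<\sqrt{2t_j}$. At least $r/(4\sqrt{2t_j})$ of them are needed to pass $v'+r/4$, which proves (i).

We next show that the stage ends. For $i\ge l+2$ we have $\phi_i-\alpha h_i\ge F(u_i)$, so by (3.6) no trial point lies in $R_i$. Any trial with

$$\Delta<\min\{(1-\alpha)t_j/(2r),\ 4(1-\eta)r\}$$

is therefore accepted. By (3.4), the accepted lengths are bounded away from zero. So there is a first index $i_0$ with $u_{i_0}\ge v'+r$.

For $i\ge i_0+p$ we have $a_i=G'(u_i)=2r_{j+1}$. The first trial point is then feasible and accepted, with $s\ge4r/\kappa$. After $\kappa^2$ such steps, the run has passed all its rejected trial points.

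Let $k'$ be the first index with $k'\ge i_0+p+\kappa^2$ and $\delta_{k'+1}\ge1$. Keep the provisional definitions only for $u\le u_{k'}$. By (B1),

$$u_{k'}-v'\le r+4\kappa r(2p+\kappa^2),$$

and the choice of $K$ gives $F(u_{k'})\ge16\kappa r^2$. The starting properties now hold at $k'$ for stage $j+1$. Assertion (ii) follows from the values of $\sigma_i$ above and from $\chi_i^*\ge|F'(u_i)|/2$.

*(e) Smoothness.* The two gaps of stage $j$ have lengths comparable to $r_{j-1}$ and $r_j$, respectively. Across a gap of length $\ell$, the increments of $F$ and $G$ are $O(\ell^2)$, and the end slopes are $O(\ell)$. The interpolating cubics therefore have second derivatives bounded independently of $j$ and $(q_j)$. On the other pieces, $F''=0$ and $|G''|\le1$.

Stage $j$ occupies an interval of length $O(r_{j-1})$, on which $|F'|+|G'|=O(r_{j-1})$. So $u_k$ increases to a finite limit $u_*$. Extending $F$ and $G$ continuously by constants beyond $u_*$ gives functions with Lipschitz derivatives on $\mathbb R$. Finally, $h_k\to0$ and $F'(u_*)=0$, so $x^k$ converges to the KKT point $(u_*,G(u_*))$. □

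**THEOREM 3.2.** *Assume (B1) and (B2), and use the flat filter. There are a problem (3.2) and $c>0$ such that the run from $x^0=0$, with the feasibility step above, satisfies (A1)–(A4) and*

$$N(\epsilon)\ge\exp\big(c\log^2(1/\epsilon)\big)\quad\text{for all sufficiently small }\epsilon.$$

*Proof.* Take $q_j=j$. Then $\rho_jr_j=\theta^{3j+1}$ and $t_j=\theta^{j^2+j+3}$. Let $j$ be the largest integer with $\theta^{3j+1}>2\epsilon$, so that $j=\Omega(\log(1/\epsilon))$. By Lemma 3.1, the test fails until the end of stage $j$, and

$$N(\epsilon)\ge\tfrac16\,\theta^{-(j^2-j+1)/2}.\qquad\square$$

Each Jacobian serves at most $p+1$ iterations, so a bound of the same form holds for the number of Jacobian evaluations.

**THEOREM 3.3.** *Assume (B1) and (B2), and let $\Gamma:(0,1]\to[1,\infty)$ be any nonincreasing function. For each filter there is a problem (3.2) whose run from $x^0=0$ satisfies (A1)–(A4), with constants independent of $\Gamma$, and such that for all $\epsilon<\theta^4/2$:*

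*(i) $N^*(\epsilon)\ge\Gamma(\epsilon)$, in the case of the flat filter;*

*(ii) $\min\{N(\epsilon),N^*(\epsilon)\}\ge\Gamma(\epsilon)$, in the case of the slanting filter.*

*Proof.* Put $\epsilon_j=\theta^2r_j/2$. Choose $q_1\le q_2\le\cdots$ successively so that $r_j/(6\sqrt{t_j})\ge\Gamma(\epsilon_{j+1})$. For $\epsilon\in[\epsilon_{j+1},\epsilon_j)$, Lemma 3.1(ii) shows that the tests in question fail until the end of stage $j$. That stage has at least $\Gamma(\epsilon_{j+1})\ge\Gamma(\epsilon)$ iterations. □

Part (ii) also applies when the test is verified. Part (i) concerns the method without verification.

## 4. The upper bound

We return to the flat filter and the general problem $(P)$, and assume only (A1)–(A4). The delays may now depend on the run. Define the slack

$$H_k=\min\{(1-\alpha)h_j\mid j\in J_k,\ \phi_j-\alpha h_j\le\phi_k\},$$

with $H_k=\infty$ if the set is empty. Unlike [8], we do not truncate it at one. By Fact 2.2, $h_k<H_k$. Put

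$$\mu_k=\min\{\epsilon,\ \sqrt{H_k},\ H_k/e_k\},$$

where the last term is infinite if $e_k=0$.

**LEMMA 4.1.** *There is $c_1\in(0,1)$ such that, if $\chi_k>\epsilon$ and $h_k\le c_1\epsilon\mu_k$, then $k$ is an $f_0$-iteration and $\phi_k-\phi_{k+1}\ge c_1\epsilon\mu_k$.*

*Proof.* Let $0<\lambda\le\min\{1,\Delta_{\min}\}$. By (2.2) and (2.4), a trial with $\Delta\le\lambda\mu_k$ satisfies

$$pred\ge\xi\epsilon\Delta,\qquad|ared-pred|\le C\lambda\epsilon\Delta,\qquad h(z^k+d)\le(1-\alpha)h_k+2C\lambda H_k.$$

Fix $\lambda$ so small that every such trial passes the ratio test and has $h(z^k+d)<H_k$. Set $c_1=\eta\xi\lambda/(2M+4)$.

Any trial with $\Delta>\lambda\mu_k/2$ that passes the ratio test has $ared>(M+2)c_1\epsilon\mu_k$. By (2.3), it satisfies

$$f_0(z^k+d)<\phi_k-h_k-c_1\epsilon\mu_k.\tag{4.1}$$

It thus lies outside $R_k$, and outside every $R_j$ with $\phi_j-\alpha h_j>\phi_k$. If also $\Delta\le\lambda\mu_k$, the inequality $h(z^k+d)<H_k$ keeps it out of the other regions of the filter.

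Halving therefore cannot go past the interval $(\lambda\mu_k/2,\lambda\mu_k]$, and the accepted step satisfies (4.1). Since $h_k\le1$, this is an $f_0$-iteration. □

**LEMMA 4.2.** *Let $0<\gamma\le1/2$. Suppose that every $k<T$ with $h_k\le\gamma$ is an $f_0$-iteration with $\phi_k-\phi_{k+1}\ge\gamma$. Then $T=O(\gamma^{-1}\log^2(1/\gamma))$.*

*Proof.* All $h$-iterations before $T$ have $h_k>\gamma$. By Lemma 2.3, those with $h_k\in[t,2t]$ contribute $O(1)$ to the sum of the $h_k$. By (2.3), the increases of $\phi_k$ add up to $O(\log(1/\gamma))$. So $O(\gamma^{-1}\log(1/\gamma))$ iterations decrease $\phi_k$ by $\alpha\gamma$ or more.

Every other iteration has $h_k>\gamma$, and then $h_{k+1}<(1-\alpha)h_k$ by Fact 2.2. At most $O(\log(1/\gamma))$ of these can be consecutive. □

It remains to bound the slack from below. We show that very small filter entries arise only as in the example. Each is at least of order $\epsilon$ times an earlier entry, and repeating this reduction requires events like part (c), of which there are few.

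**LEMMA 4.3.** *Every $h$-iteration $k<N(\epsilon)$ has $h_k\ge\exp(-C\log^2(1/\epsilon))$.*

*Proof.* We consider only iterations before $N(\epsilon)$, so $h_k\le\epsilon$ implies $\chi_k>\epsilon$. Let $\tau=c_2\epsilon^3$, where $c_2\le c_1^2$ will be chosen small. Until that choice is made, constants do not depend on $c_2$. Call an $h$-iteration *deep* if $h_k\le\tau$.

*Parents.* Let $k$ be deep. Then $h_k\le c_1\epsilon\min\{\epsilon,\sqrt{H_k}\}$, while Lemma 4.1 gives $h_k>c_1\epsilon\mu_k$. Thus $H_k$ is finite and $e_kh_k>c_1\epsilon H_k$. Choose an index $j$ attaining $H_k$, and call it the parent of $k$. Since $h_k<H_k$ and $e_k$ is bounded, there is $c\le1$ such that

$$e_k>c_1\epsilon,\qquad c\,\epsilon h_j\le h_k<(1-\alpha)h_j,\qquad\phi_k\ge\phi_j-\alpha h_j.\tag{4.2}$$

Starting from any deep iteration, follow parents until one is not deep. This gives a chain $k_0<k_1<\dots<k_S$ in which $h_{k_0}>\tau$ and all other members are deep. Summing (4.2) yields

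$$\phi_{k_{s'}}\ge\phi_{k_s}-\tau\qquad(1\le s\le s'\le S).\tag{4.3}$$

*Returns.* Call an $h$-iteration $i>k_1$ a *return* if

$$h_i>\tau\quad\text{and}\quad\phi_i\ge\phi_{k_1}-(1+M/\alpha)h_i.$$

A return has $\phi_i<\phi_{k_1}$, because $x^i\notin R_{k_1}$. By Lemma 2.3, only $O(1)$ returns have $h_i$ in a given interval $[t,2t]$. So there are $O(\log(1/\tau))$ returns in all.

We claim that, for $1\le s\le S-p$, the interval $[a,b)=[k_s,k_{s+p})$ contains a return. Suppose that it does not.

If $\phi_l>\phi_a+M\tau/\alpha$ for some $l\in(a,b]$, apply Lemma 2.4 to $a$ and $l$. We obtain an $h$-iteration $i\in[a,l)$ with $h_i>\tau$ and, by (4.3),

$$\phi_i\ge\phi_l-Mh_i/\alpha\ge\phi_{k_1}-\tau-Mh_i/\alpha.$$

This is a return. If $\phi_l<\phi_b-M\tau/\alpha$ for some $l\in[a,b)$, the same argument applied to $l$ and $b$ produces a return. Both cases are thus excluded. Since $\phi_b\ge\phi_a-\tau$, we conclude that

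$$|\phi_l-\phi_{l+1}|\le C\tau\qquad(a\le l<b).\tag{4.4}$$

Together with (2.2), (2.3) and the ratio test, this gives

$$\min\{\epsilon,\|d^l\|\}\le C(\tau+h_l)/\epsilon\qquad\text{if }a\le l<b\text{ and }h_l\le\epsilon.\tag{4.5}$$

Suppose that $h_{l+1}>h_l$ for some $l\in[a,b)$. Then $h_l\le C\tau$, by Fact 2.2 and (4.4). For small $c_2$, (4.5) gives $\|d^l\|\le C\tau/\epsilon$, and hence $h_{l+1}\le h_l+C\|d^l\|\le C\tau/\epsilon$. As $h_a\le\tau$, it follows that

$$h_l\le C\tau/\epsilon=Cc_2\epsilon^2\qquad(a\le l\le b).$$

For small $c_2$, a second use of (4.5) gives $\|d^l\|\le Cc_2\epsilon$ on $[a,b)$. Since $b-p\ge a$, (A3) and (A4) imply

$$e_b\le M_0\sum_{l=b-p}^{b}h_l+\sum_{l=b-p}^{b-1}\|d^l\|\le Cc_2\epsilon.$$

We now fix $c_2$ small enough for the preceding steps and for this bound to contradict $e_b>c_1\epsilon$. The claim follows.

Consequently $S=O(\log(1/\epsilon))$. By (4.2), $h_{k_S}\ge(c\epsilon)^S\tau$, which is the stated bound. □

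**THEOREM 4.4.** *Under (A1)–(A4), Algorithm 2.1 with the flat filter satisfies*

$$N(\epsilon)\le\exp\big(C\log^2(1/\epsilon)\big).$$

*Proof.* By Lemma 4.3 and the boundedness of $e_k$, there is $\gamma=\exp(-O(\log^2(1/\epsilon)))$ such that $\gamma\le c_1\epsilon\mu_k\le\epsilon$ for all $k<N(\epsilon)$. By Lemma 4.1, Lemma 4.2 applies with this $\gamma$ to every finite $T\le N(\epsilon)$. □

Theorems 3.2 and 4.4 show that, under (B1) and (B2), the worst-case complexity is $\epsilon^{-\Theta(\log(1/\epsilon))}$.

## 5. Improvements

We keep (A1)–(A4) throughout this section.

### 5.1. Global convergence

In the setting of Theorem 3.3(i), convergence survives although no rate does.

**PROPOSITION 5.1.** *Suppose that $\mathcal I=\emptyset$ and $B_k\succeq I/\beta$. Every infinite run with the flat filter has $N^*(\epsilon)<\infty$ for all $\epsilon$.*

*Proof.* By Lemma 2.3, for each $t>0$ only finitely many $h$-iterations have $h_k\ge t$. Lemma 2.4 then gives $\limsup\phi_k\le\liminf\phi_k$, so $(\phi_k)$ converges, as in [8, Theorem 4.3].

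The inequality $pred>0$ forces $\|d^k\|\le2\beta\chi_k$. Hence (2.2), (2.3) and the ratio test give

$$c\|d^k\|^2\le\phi_k-\phi_{k+1}+Mh_k.\tag{5.1}$$

Along the indices with $h_{k+1}\ge(1-\alpha)h_k$, Fact 2.2 gives $h_k\to0$, and then (5.1) gives $h_{k+1}\to0$. Therefore $h_k\to0$ along the whole sequence, and so does $d^k$.

By Theorem 4.4, $\chi_k\to0$ along a subsequence. Along it,

$$\chi^*_{k-\delta_k}\le\chi_k+\|\nabla f_0(z^k)-\nabla f_0(z^{k-\delta_k})\|\to0.\qquad\square$$

### 5.2. Safe reuse of Jacobians

**PROPOSITION 5.2.** *Use the flat filter, and fix $M_1\ge1$. Suppose that $e_k\le M_1\sqrt{h_k}$ in every iteration that rejects a trial step. Then $N(\epsilon)=O(\epsilon^{-2}\log^2(1/\epsilon))$, with a constant that also depends on $M_1$.*

*Proof.* Let $k<N(\epsilon)$ and $h_k\le c_3\epsilon^2$, with $c_3$ small. If the first trial is accepted, then $ared=\Omega(\epsilon^2)$. By (2.3), $k$ is an $f_0$-iteration with decrease $\Omega(\epsilon^2)$. Otherwise

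$$\mu_k\ge\min\{\epsilon,\sqrt{H_k}\}/M_1\ge\sqrt{h_k}/M_1,$$

and Lemma 4.1 applies once $\sqrt{c_3}\le c_1/M_1$.

So all $h$-iterations before $N(\epsilon)$ have $h_k>c_3\epsilon^2$. It follows that $H_k=\Omega(\epsilon^2)$, and the decrease is $\Omega(\epsilon^2)$ in the second case too. Now apply Lemma 4.2. □

By (A3), the condition on $e_k$ holds whenever $\delta_k=0$. The proposition therefore covers the simplified step of [8]. It also covers any schedule in which a rejection with old Jacobians restarts the optimality phase with current ones.

### 5.3. A merit function

Finally we check that the loss is caused by the filter. Remove the filter, and let $\psi=f_0+\nu h$ with a fixed $\nu\ge(M+1)/\alpha$. Accept a trial step when $\psi(z^k)-\psi(z^k+d)>\eta\,pred$. If the radius falls below $\epsilon^2$, take $x^{k+1}=z^k$. The delays are left as they are.

**PROPOSITION 5.3.** *For small $\epsilon$, this method has $N(\epsilon)=O(\epsilon^{-2})$, with a constant that also depends on $\nu$.*

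*Proof.* By (2.2), (2.3) and the choice of $\nu$,

$$\psi(x^k)-\psi(x^{k+1})\ge h_k+\eta\xi\chi_k\min\{\chi_k,\|d^k\|\}.\tag{5.2}$$

By (2.4) there is $\lambda\in(0,\min\{1,\Delta_{\min}\}]$ such that a trial is accepted whenever $\chi_k>\epsilon$ and $e_k,\Delta\le\lambda\epsilon$. If $\epsilon\le\lambda/2$, an iteration with $\chi_k>\epsilon$ and $e_k\le\lambda\epsilon$ therefore lowers $\psi$ by at least $\eta\xi\lambda\epsilon^2/2$.

Suppose that iterations $k-p,\dots,k$ precede $N(\epsilon)$ and that each lowers $\psi$ by less than $c_4\epsilon^2$. For small $c_4$, (5.2) shows that each has $h_l<c_4\epsilon^2$, $\chi_l>\epsilon$ and $\|d^l\|\le c_4\epsilon/(\eta\xi)$. Then $e_k\le Cc_4\epsilon$, which contradicts the previous paragraph when $c_4$ is small enough.

So among any $p+1$ consecutive iterations before $N(\epsilon)$, one lowers $\psi$ by at least $c_4\epsilon^2$. Since $\psi(x^k)$ is nonincreasing and bounded, the result follows. □
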